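# A Short Proof for Random Dictatorship in Heterogeneous Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of building one of two facilities in $[0,1]$ for agents who each approve at least one of them. Deligkas, Filos-Ratsikas and Voudouris proved that Random Dictatorship, with ties resolved in favor of the optimal facility, has approximation ratio exactly $3/2$ for the social welfare. Their proof determines the shape of a worst-case instance through three lemmas and then solves a multivariate optimization problem. We give a direct proof of a few lines: cut the interval at a random point, count four groups of agents, and complete a square. With some more algebra, the same cut proves their conjecture that proportional tie-breaking also has ratio $3/2$, and gives the exact ratio when ties are resolved by a fixed coin.

## 1 Introduction

Facility location has been a central example of approximate mechanism design without money since the work of Procaccia and Tennenholtz [2013]. Deligkas, Filos-Ratsikas and Voudouris [2021] introduced a version with *limited resources*, in which two different facilities are proposed and only one can be funded. A mechanism must then decide both what to build and where.

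Their main technical result (Theorem 5.6) is that the *Random Dictatorship* (RD) mechanism has approximation ratio $3/2$. The mechanism takes three lines to describe, but its analysis takes several pages and is by far the longest in their paper. We prove the same theorem without identifying, or modifying, any worst-case instance.

### 1.1 Our setting

Each agent has a position in $[0,1]$ and approves one or both facilities. Her utility is one minus her distance from the built facility if she approves it, and zero otherwise. In the *known-positions* setting, agents can lie only about what they approve. In the *general* setting, they can also lie about where they are.

A random dictatorship draws an agent uniformly and builds, at her position, a facility she approves. Its variants differ in the tie-breaking rule used when she approves both.

### 1.2 Discussion of our results

Our main contribution is the proof of Theorem 3.2, which states that RD has ratio $3/2$. The original proof has five steps:

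1. Eliminate the agents who approve both facilities.
2. Move the supporters of the non-optimal facility, one by one, to the endpoints.
3. Move the supporters of the optimal facility to the endpoints or to their median.
4. Move that median to an endpoint.
5. Maximize a rational function of four variables through its partial derivatives.

While agents are moved, one has to keep track of the medians and of which facility is optimal.

We instead read the utility $1-|x-y|$ as the probability that a random cut leaves $x$ and $y$ on the same side. The optimal welfare becomes the expected size of one of four groups. The welfare of RD is at least $1/n$ times the expected sum of the squared group sizes. An elementary inequality compares the two for every cut. The proof needs no auxiliary lemma, median, case distinction or calculus.

RD is not strategyproof in the general setting, where the best guarantee of Deligkas et al. is $2$. They proposed two strategyproof alternatives. They conjectured that proportional tie-breaking has ratio $3/2$, and asked for the exact ratio of $p$-RD, which resolves ties with a coin of fixed bias $p$. We settle both questions in Section 4, which is not needed for Theorem 3.2.

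| Tie-breaking rule | Setting | Deligkas et al. | This paper |
|---|---|---|---|
| Optimal facility | Known positions | $3/2$ | $3/2$, short proof (Theorem 3.2) |
| Proportional | General | conjectured $3/2$ | $3/2$ (Theorem 4.3) |
| Fixed bias $p$ | General | at least $1.518$ | $1/\big(\sqrt{3-\mu/2}-1\big)$ (Theorem 4.4) |

*Table 1: Approximation ratios of random dictatorships for two facilities on $[0,1]$, where $\mu=\max\{p,1-p\}$.*

### 1.3 Related Work

The closest work is that of Deligkas et al. [2021], to whom the model and all three mechanisms are due. The tight instance in Theorem 3.2 is theirs, and the four-variable inequality in our proof is equivalent to their final optimization step. What is new is the way we reach that inequality directly from an arbitrary instance. The tight instances in Theorem 4.4 come from tuning the proportions in their lower-bound example. We know of no other proof of their theorem. Our numbering and comparisons refer to the arXiv version of May 2021; we have not compared against the full text of the conference and journal versions.

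Kanellopoulos and Voudouris [2025] study the model with candidate locations, and also describe a variant with fractional preferences due to Fang and Liu. For a single facility, Lam, Aziz and Walsh [2023] likewise bound welfare ratios by moving agents to the endpoints. Writing distances on a line as an average of cuts is a standard tool in the theory of $\ell_1$ metrics; see Deza and Laurent [1997].

## 2 Preliminaries

An instance $I$ has $n\ge1$ agents. Agent $i$ has a position $x_i\in[0,1]$ and a nonempty set $A_i\subseteq\{1,2\}$ of approved facilities. Let $n_j$ be the number of agents who approve $j$. If facility $j$ is built at $y\in[0,1]$, agent $i$ has utility $1-|x_i-y|$ when $j\in A_i$, and $0$ otherwise. The *social welfare* and its optimum are
$$W(j,y\,|\,I)=\sum_{i:\,j\in A_i}\big(1-|x_i-y|\big),\qquad W^*(I)=\max_{j,y}W(j,y\,|\,I).$$
We write $W_M(I)$ for the expected social welfare of a mechanism $M$. Its *approximation ratio* is $\sup_I W^*(I)/W_M(I)$.

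A deterministic mechanism is *group-strategyproof* if no joint misreport strictly benefits all members of the misreporting coalition. A randomized mechanism is *universally group-strategyproof* if it is a distribution over such mechanisms.

A *random cut* splits the interval into the two *sides* $[0,\theta]$ and $(\theta,1]$, where $\theta$ is uniform in $[0,1]$. Points $x\le y$ are separated exactly when $\theta\in[x,y)$. Hence, for all $x,y\in[0,1]$,
$$\Pr[x\text{ and }y\text{ are on the same side}]=1-|x-y|. \tag{1}$$

## 3 Known-positions setting

The *optimal facility* is the facility $j$ with the larger value of $\max_y W(j,y\,|\,I)$. If the two values are equal, a fixed priority order decides.

> **Random Dictatorship (RD)**
> 1. Draw a uniformly random agent $i$, the dictator.
> 2. Build at $x_i$ the optimal facility if $i$ approves it, and the other facility if she does not.

For completeness, we first verify the incentive guarantee (Theorem 5.2 of Deligkas et al.), taking into account that the other agents can influence the tie-breaking. It plays no role in the approximation bound.

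**Theorem 3.1.** *When positions are known, RD is universally group-strategyproof.*

*Proof.* Fix the dictator. She gets utility $1$ under truthful reports, so she belongs to no profitable coalition. Such a coalition therefore cannot change the location. It must change the facility, say from $j$ to $j'$, so the dictator approves both and every member approves only $j'$. Misreports by these members can only add supporters to $j$ and remove supporters from $j'$. As positions are fixed, $j$ remains the optimal facility and is still built. $\square$

We now prove the main theorem.

**Theorem 3.2.** *RD has approximation ratio exactly $3/2$.*

*Proof.* Take any instance $I$. Name the facilities so that the optimal one is $1$, and let $y$ be an optimal location for it. Let $f_i\in A_i$ be the facility built when $i$ is the dictator. Thus $f_i=1$ if and only if $i$ approves facility $1$.

Draw a random cut, and split the agents into four groups according to $f_i$ and the side containing $x_i$. Let the group sizes be $g_1,g_2,g_3,g_4$, where $g_1$ counts the agents with $f_i=1$ on the same side as $y$. By (1),
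$$W^*(I)=\mathbb E[g_1].$$
When $i$ is the dictator, every agent $k$ with $f_k=f_i$ gets utility $1-|x_i-x_k|$. By (1), this is the probability that $i$ and $k$ are in the same group. Summing over ordered pairs, including those with $i=k$, gives
$$n\,W_{\rm RD}(I)\ \ge\sum_{i,k:\,f_i=f_k}\big(1-|x_i-x_k|\big)=\mathbb E\big[g_1^2+g_2^2+g_3^2+g_4^2\big].$$
For $\ell=2,3,4$, expanding $(g_\ell-g_1/3)^2\ge0$ gives $g_\ell^2\ge\frac23g_1g_\ell-\frac19g_1^2$. Hence, for every cut,
$$g_1^2+g_2^2+g_3^2+g_4^2\ \ge\ g_1^2+\tfrac23g_1(n-g_1)-\tfrac13g_1^2\ =\ \tfrac23\,n\,g_1 .$$
Taking expectations yields $W_{\rm RD}(I)\ge\frac23W^*(I)$.

For tightness, take six agents who each approve a single facility. Facility $1$ has three supporters at $0$ and one at $1$. Facility $2$ has one supporter at each endpoint. The optimal welfare is $3$, and RD obtains $(9+1+1+1)/6=2$. $\square$

## 4 General setting

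We now apply the random cut to the two tie-breaking rules that ignore positions.

> **Proportional RD and $p$-RD**
> 1. Draw a uniformly random agent $i$.
> 2. If she approves only one facility, build it at $x_i$.
> 3. Otherwise, build at $x_i$ facility $1$ with probability $p$ and facility $2$ with probability $1-p$.
>
> In Proportional RD, $p=n_1/(n_1+n_2)$. In $p$-RD, $p\in[0,1]$ is a constant.

**Lemma 4.1.** *Both mechanisms are universally group-strategyproof in the general setting.*

*Proof.* Implement step 3 by drawing $U$ uniformly from $(0,1)$ and choosing facility $1$ when $U\le p$. Fix $U$ and the dictator. As in Theorem 3.1, a profitable coalition excludes the dictator, must change the tie-breaking from some $j$ to $j'$, and consists of agents who approve only $j'$. Their misreports cannot decrease $n_j$ or increase $n_{j'}$, so $j$ is still chosen. $\square$

Call an instance an *endpoint instance* if all positions lie in $\{0,1\}$.

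**Lemma 4.2.** *Let $M$ be either mechanism, and let $r>0$. If $W_M\ge rW^*$ on all endpoint instances, then the same holds on all instances.*

*Proof.* Given a random cut, let $x^\theta=0$ if $x\le\theta$, and $x^\theta=1$ otherwise. Obtain $I^\theta$ from $I$ by replacing each $x_i$ with $x_i^\theta$. By (1), for all $j$ and $y$,
$$W(j,y\,|\,I)=\mathbb E\big[W(j,y^\theta\,|\,I^\theta)\big].$$
Taking $(j,y)$ optimal gives $W^*(I)\le\mathbb E[W^*(I^\theta)]$. The distribution of the dictator $i$ and the facility $j$ does not depend on positions. Taking $y=x_i$ and averaging over this distribution gives $W_M(I)=\mathbb E[W_M(I^\theta)]$. The claim follows. $\square$

We set up notation for an endpoint instance. Welfare is affine in the location, so after reflecting the interval and renaming the facilities, we may assume that building facility $1$ at $0$ is optimal. Let $q$ be the probability that a tie goes to facility $2$ under this naming.

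Let $a,b,c$ count the agents at $0$ who approve only $1$, only $2$, and both, respectively. Let $a',b',c'$ be the corresponding counts at $1$, and put $u=a'+c'/2$ and $v=b'+c'/2$. Then $W^*=a+c$ and $n=a+b+c+u+v$.

Let $Q=nW_M$. The dictators at $0$ contribute to $Q$ the amount
$$\big(a+(1-q)c\big)(a+c)+(b+qc)(b+c)=(a+c)^2+b^2+bc-q(a-b)c.$$
The dictators at $1$ contribute the same expression in the primed variables, which equals
$$a'^2+b'^2+c'^2+(2-q)a'c'+(1+q)b'c'\ \ge\ u^2+v^2+\tfrac12c'^2 .$$
Therefore
$$Q\ \ge\ (a+c)^2+b^2+bc-q(a-b)c+u^2+v^2+\tfrac12c'^2. \tag{2}$$
Both $q$ and the ratio $W_M/W^*=Q/\big(n(a+c)\big)$ are unchanged when all six counts are scaled by a common factor. We may thus treat the counts as nonnegative reals and normalize $a+c$.

**Theorem 4.3.** *Proportional RD has approximation ratio exactly $3/2$.*

*Proof.* In the six-agent instance of Theorem 3.2 nobody approves both facilities, so it gives the lower bound here too.

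For the upper bound, by Lemma 4.2 it suffices to consider an endpoint instance. Normalize $a+c=3$, so that the goal is $Q\ge2n$. By (2),
$$Q-2n\ \ge\ G(q)+(u-1)^2+(v-1)^2+\tfrac12c'^2, \tag{3}$$
where $G(t)=(b-1)^2+bc-t(a-b)c$. Put $z=b+\frac23c-1$. Substituting $a=3-c$ shows that
$$G(4/9)=z^2+\tfrac19bc.$$

*Case $q\le4/9$.* The function $G$ is affine and is nonnegative at $0$ and at $4/9$. Hence $G(q)\ge0$, and (3) gives $Q\ge 2n$.

*Case $q>4/9$.* Since $(a-b)c\le ac\le9/4$, we have $G(q)\ge z^2-(9q-4)/4$. Define $R\ge0$ by
$$R^2=z^2+(u-1)^2+(v-1)^2+\tfrac12c'^2 .$$
By (3), it suffices to prove $9q-4\le4R^2$. We have
$$n_1=3+u+\tfrac12c',\qquad n_2=b+c+v+\tfrac12c'\ \le\ \tfrac32(z+1)+v+\tfrac12c'.$$
It follows that
$$5n_2-4n_1\ \le\ \tfrac{15}2z-4(u-1)+5(v-1)+\tfrac12c'-\tfrac72\ \le\ 10R-\tfrac72\ \le\ 8R^2 .$$
The second inequality is Cauchy–Schwarz, as $\frac{225}4+16+25+\frac12<100$. The third holds because $8R^2-10R+\frac72=8(R-\frac58)^2+\frac38$. Finally, $q=n_2/(n_1+n_2)$ and $n_1+n_2\ge3$, so
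$$9q-4=\frac{5n_2-4n_1}{n_1+n_2}\le\tfrac83R^2\le4R^2. \qquad\square$$

**Theorem 4.4.** *Fix $p\in[0,1]$, and let $\mu=\max\{p,1-p\}$ and $r=\sqrt{3-\mu/2}-1$. Then $p$-RD has approximation ratio exactly $1/r$. The best bias is $p=1/2$, with ratio $(4+2\sqrt{11})/7\approx1.519$.*

*Proof.* The definition of $r$ gives $1-r-r^2/2=\mu/4$. Since $1/2\le\mu\le1$, we also have $0<r<2/3<\sqrt\mu$.

For the upper bound, by Lemma 4.2 it suffices to consider an endpoint instance. Normalize $a+c=1$, so that the goal is $Q\ge rn$. Each of $u^2-ru$ and $v^2-rv$ is at least $-r^2/4$, so (2) gives
$$Q-rn\ \ge\ H(q),\qquad\text{where } H(t)=\tfrac\mu4+b^2-rb+bc-t(a-b)c .$$
The function $H$ is affine and $q\in[0,\mu]$, so it is enough to check the two ends. We have $H(0)\ge(\mu-r^2)/4\ge0$. Substituting $a=1-c$ gives
$$H(\mu)=\Big(b+\sqrt\mu\,\big(c-\tfrac12\big)\Big)^2+(1-\sqrt\mu)^2bc+(\sqrt\mu-r)b\ \ge\ 0.$$

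For the lower bound, name the facilities so that $q=\mu$. Take $a=c=1/2$, $b=c'=0$ and $a'=b'=r/2$. Then $W^*=1$, $n=1+r$, and $Q=1-\mu/4+r^2/2=rn$. Approximating $r$ by rationals and scaling to integer counts gives instances whose ratios tend to $1/r$. $\square$

## 5 Conclusion and open problems

A random cut reduces the $3/2$ bound for RD to an inequality between four group sizes. It also shows that the same ratio is achieved by a universally group-strategyproof mechanism when both positions and preferences are private.

Our lower bounds concern these particular mechanisms. We leave open whether a different strategyproof mechanism can beat $3/2$ in the general setting. It would also be interesting to analyze proportional tie-breaking when one of more than two facilities is built. The proof of Lemma 4.2 still applies there, but the resulting inequality has many more variables.

## References

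- A. Deligkas, A. Filos-Ratsikas and A. A. Voudouris. Heterogeneous facility location with limited resources. arXiv:2105.02712, 2021. Also in *AAAI* 2022 and in *Games and Economic Behavior*, 139:200–215, 2023.
- M. M. Deza and M. Laurent. *Geometry of Cuts and Metrics*. Springer, 1997.
- P. Kanellopoulos and A. A. Voudouris. Truthful facility location with candidate locations and limited resources. arXiv:2505.03391, 2025.
- A. Lam, H. Aziz and T. Walsh. Nash welfare and facility location. arXiv:2310.04102, 2023.
- A. D. Procaccia and M. Tennenholtz. Approximate mechanism design without money. *ACM Transactions on Economics and Computation*, 1(4), Article 18, 2013.
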